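\documentclass[a4paper,10pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{ass}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\YY}{\mathbb{Y}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\p}{\partial}

\title[A short proof for the robustified quasi-BIC]{A short proof of the robustified Gaussian quasi-BIC theorems for volatility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Eguchi and Masuda introduced two jump-robust Schwarz-type criteria for volatility regression. We give a short, self-contained proof of their free-energy expansions and of model selection consistency. The proof consists of a Taylor expansion in the precision matrix and elementary moment estimates; no limit distribution is needed. It also covers non-nested candidates and a wider range of tuning parameters. Counterexamples show that a non-degeneracy condition used in the original proof has to be included among the hypotheses.
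\end{abstract}

\maketitle

\section{Introduction}

Fix $T>0$ and a filtered probability space $(\Omega,\mathcal F,(\mathcal F_t)_{t\le T},P)$, which we may take to satisfy the usual conditions. A response $Y$ in $\R^d$ and a covariate $X$ in $\R^{d'}$ evolve according to
\begin{align*}
Y_t&=Y_0+\int_0^t\mu_{s-}\,ds+\int_0^t\sigma(X_{s-})\,dw_s+J_t,\\
X_t&=X_0+\int_0^t\mu'_{s-}\,ds+\int_0^t\sigma'_{s-}\,dw'_s+J'_t,
\end{align*}
where
\begin{itemize}
\item $\sigma$ is a Borel function with values in $\R^d\otimes\R^r$;
\item $\mu$, $\mu'$ and $\sigma'$ are adapted and c\`adl\`ag;
\item $w$ and $w'$ are possibly dependent $(\mathcal F_t)$-Wiener processes;
\item $J$ and $J'$ are adapted pure-jump processes with a.s.\ finitely many jumps.
\end{itemize}
We observe $(X,Y)$ at the times $t_j=jh$, $0\le j\le n$, where $h=T/n$. The task is to choose among candidates $\sigma_m(x,\theta_m)$, $1\le m\le M$, for $\sigma$, with the jumps regarded as contamination. The parameter $\theta_m$ ranges over a bounded convex domain $\Theta_m\subset\R^{p_m}$.

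Eguchi and Masuda \cite{EM26} proposed two robust analogues of Schwarz's criterion \cite{Sch} for this task. Their Theorem 3.2 derives the criteria from expansions of free energies, and their Theorem 3.4 asserts selection consistency. The proofs rest on the asymptotic mixed normality theorem of \cite{EM25}, which takes up two appendices of that paper. From there they import the joint limit law of the score and the Hessian, a bound on third derivatives, and a uniform law of large numbers with a polynomial rate. These feed an $L^1$ approximation of the posterior taken from \cite{JKM}. Consistency then requires a comparison of the estimators in nested models and a computation of the limiting contrast for each of the two divergences.

Our purpose is to prove both theorems without any of these results. The main observation is that the Gaussian log-likelihood, as a function of the precision matrix, has a Hessian that does not depend on the data. Both robust contrasts have the same Hessian up to an error of the order of the tuning parameter. One expansion at the true precision matrix therefore serves for both criteria and for all candidates, correct or not, over their whole parameter spaces. Its linear term need only be of order $\sqrt n$, which follows from the It\^o isometry and the Cauchy--Schwarz inequality.

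Several ingredients are familiar. Localization and the replacement of increments by conditionally Gaussian ones are standard in high-frequency statistics \cite{GJ,JP}. That a tight score suffices in a Schwarz-type expansion is already part of the general theory of \cite{EM18}. Bounding a quasi-log-likelihood between two quadratic functions is close to the bracketing of Spokoiny \cite{Spo}, and the final comparison of penalties is classical; see \cite{SW}. The centering property of the two scores goes back to \cite{BHHJ,JHHB}.

We make explicit two conditions that are used in the proofs of \cite{EM26} but are absent from the printed statements. One is the usual non-degeneracy $\chi_0>0$ of a correct model, which \cite{EM26} treats as a consequence of its other assumptions. The other is some regularity of the misspecified candidates, for which continuity is enough. The printed statements are false without these conditions. All our remaining hypotheses are implied by those of \cite{EM26}.

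Section \ref{s:pre} fixes the notation and assumptions, Section \ref{s:bic} states the theorems, and Section \ref{s:prf} proves them. Appendix \ref{s:app} justifies the claims of the preceding paragraph and is not used in the proofs.

\section{Preliminaries}\label{s:pre}

\subsection{Basic notation and setup}
We write $\Delta_j\xi=\xi_{t_j}-\xi_{t_{j-1}}$ for the increments of a process $\xi$, and
\[
x_j=X_{t_{j-1}},\qquad y_j=h^{-1/2}\Delta_jY,\qquad S=\sigma\sigma^\top,\qquad S_m=\sigma_m\sigma_m^\top .
\]
For symmetric matrices, $A[B]=\operatorname{trace}(AB)$. The $N_d(0,I_d)$-density is $\phi$. The tuning parameter $\lambda=\lambda_n>0$ is non-random and common to all candidates. The following assumption is in force throughout.

\begin{ass}\label{a:basic}~
\begin{itemize}
\item[(i)] $S$ is positive definite and locally Lipschitz on $\R^{d'}$. Each $S_m$ is positive definite and continuous on $\R^{d'}\times\overline\Theta_m$.
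\item[(ii)] $\lambda_n\to0$, and either $n\lambda_n/\log n\to\infty$ or $J\equiv0$ a.s.
\end{itemize}
\end{ass}

When only one candidate is under discussion, we drop the index $m$ and write $S(x,\theta)$, $\Theta$ and $p$. Set
\begin{equation}\label{e:Y}
\YY(\theta)=-\frac1{2T}\int_0^T\Big\{\log\frac{\det S(X_t,\theta)}{\det S(X_t)}
+\operatorname{trace}\big(S(X_t,\theta)^{-1}S(X_t)-I_d\big)\Big\}dt .
\end{equation}
The next assumption concerns a correctly specified candidate.

\begin{ass}\label{a:reg}
There is $\theta_0\in\Theta$ with $S(\cdot,\theta_0)=S(\cdot)$. The derivatives $\p_\theta S$ and $\p^2_\theta S$ exist and extend continuously to $\R^{d'}\times\overline\Theta$, and
\[
\chi_0:=\inf_{\theta\ne\theta_0}\frac{-\YY(\theta)}{|\theta-\theta_0|^2}>0\quad\text{a.s.}
\]
\end{ass}

The variable $\chi_0$ is the key index of Uchida and Yoshida \cite{UY}. It is positive exactly when $\theta_0$ is the only zero of $\YY$ in $\overline\Theta$ and the Fisher information $-\p_\theta^2\YY(\theta_0)$ is invertible.

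\subsection{Robustified Gaussian quasi-likelihoods}
The density-power and H\"older-based quasi-likelihoods of \cite{EM25} are, respectively,
\begin{align*}
\HH_n(\theta;\lambda)&=\sum_{j=1}^n\det S(x_j,\theta)^{-\lambda/2}
\Big\{\frac1\lambda\phi\big(S(x_j,\theta)^{-1/2}y_j\big)^\lambda-\frac{(2\pi)^{-d\lambda/2}}{(1+\lambda)^{1+d/2}}\Big\},\\
\HH^\flat_n(\theta;\lambda)&=\sum_{j=1}^n\frac1\lambda\det S(x_j,\theta)^{-\lambda/(2(1+\lambda))}\phi\big(S(x_j,\theta)^{-1/2}y_j\big)^\lambda .
\end{align*}
Let $\hat\theta_n$ and $\hat\theta^\flat_n$ be measurable maximizers of these functions over $\overline\Theta$.

\section{Gaussian quasi-BIC}\label{s:bic}

\begin{ass}\label{a:prior}
The parameter has a bounded prior density $\varpi$ on $\Theta$, which is continuous at $\theta_0$ with $\varpi(\theta_0)>0$.
\end{ass}

\subsection{Expansion of the free energies}
For an inverse temperature $\mathfrak b>0$, the free energies of \cite{EM26} are
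\begin{align*}
\mathfrak F_n(\mathfrak b;\lambda)&=-\log\int_\Theta\exp\Big\{\mathfrak b\Big(\frac{\HH_n(\theta;\lambda)+n}{h^{d\lambda/2}}-\frac n\lambda\Big)\Big\}\varpi(\theta)\,d\theta,\\
\mathfrak F^\flat_n(\mathfrak b;\lambda)&=-\log\int_\Theta\exp\Big\{\frac{\mathfrak b}\lambda\big(\mathsf k_\lambda\HH^\flat_n(\theta;\lambda)-n\big)\Big\}\varpi(\theta)\,d\theta,
\end{align*}
where $\mathsf k_\lambda=\lambda h^{-d\lambda/(2(1+\lambda))}\{(2\pi)^{-d\lambda/2}(1+\lambda)^{-d/2}\}^{-\lambda/(1+\lambda)}$.

\begin{thm}\label{t:exp}
Under Assumptions \ref{a:basic}, \ref{a:reg} and \ref{a:prior},
\begin{align*}
\mathfrak F_n(h^{d\lambda/2};\lambda)&=-\HH_n(\hat\theta_n;\lambda)+\frac p2\log n+\frac{nh^{d\lambda/2}}\lambda-n+O_p(1),\\
\mathfrak F^\flat_n(\lambda/\mathsf k_\lambda;\lambda)&=-\HH^\flat_n(\hat\theta^\flat_n;\lambda)+\frac p2\log n+\frac n{\mathsf k_\lambda}+O_p(1).
\end{align*}
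\end{thm}

Keeping only the leading terms that depend on the candidate, one arrives at the criteria
\begin{align*}
\mathrm{dpGQBIC}^{(m)}_n&=-2\HH_{m,n}(\hat\theta_{m,n};\lambda)+p_m\log n,\\
\mathrm{HGQBIC}^{(m)}_n&=-2\HH^\flat_{m,n}(\hat\theta^\flat_{m,n};\lambda)+p_m\log n .
\end{align*}

\subsection{Model selection consistency}
Let $\mathfrak M$ consist of those $m$ for which $S_m(\cdot,\theta_{m,0})=S(\cdot)$ for some $\theta_{m,0}\in\Theta_m$. Suppose that $p_m$ has a unique minimizer $m^*$ over $\mathfrak M$. We write $\YY_m$ for the function \eqref{e:Y} of the $m$-th candidate, and we separate the misspecified candidates from the truth as in \cite{EM26}.

\begin{ass}\label{a:mis}
Each $m\notin\mathfrak M$ satisfies one of the following:
\begin{itemize}
\item[(i)] $\sup_{\overline\Theta_m}\YY_m<0$ a.s.;
\item[(ii)] $\hat\theta_{m,n}$ and $\hat\theta^\flat_{m,n}$ converge in probability to some $\bar\theta_m\in\Theta_m$ with $\YY_m(\bar\theta_m)<0$ a.s.
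\end{itemize}
\end{ass}

\begin{thm}\label{t:sel}
Let Assumption \ref{a:basic} hold, and let $\mathrm{IC}$ stand for either $\mathrm{dpGQBIC}$ or $\mathrm{HGQBIC}$.
\begin{itemize}
\item[(i)] If the candidate $m\in\mathfrak M\setminus\{m^*\}$ satisfies Assumption \ref{a:reg}, then
\[
P\big[\mathrm{IC}_n^{(m)}>\mathrm{IC}_n^{(m^*)}\big]\to1 .
\]
\item[(ii)] Under Assumption \ref{a:mis},
\[
P\Big[\min_{m\notin\mathfrak M}\mathrm{IC}_n^{(m)}>\mathrm{IC}_n^{(m^*)}\Big]\to1 .
\]
\end{itemize}
\end{thm}

In contrast to \cite{EM26}, part (i) does not require $\Theta_{m^*}$ to be nested in $\Theta_m$. Moreover, when $Y$ has jumps, the assumptions of \cite{EM26} force $\sqrt n\lambda_n\to\infty$, whereas $n\lambda_n/\log n\to\infty$ is enough here.

\section{Proofs}\label{s:prf}

We treat the two quasi-likelihoods together and write $\HH_n(\theta)$ for either one. Put $Q(x,\theta)=S(x,\theta)^{-1}$ and $Q_*(x)=S(x)^{-1}$. For a positive definite matrix $Q$, let
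\begin{gather*}
b(Q)=\tfrac12\log\det Q,\qquad U(Q,y)=\alpha b(Q)-\tfrac12y^\top Qy,\\
\ell(Q,y)=c_\lambda\big(\lambda^{-1}e^{\lambda U(Q,y)}-\beta e^{\lambda b(Q)}\big),\qquad c_\lambda=(2\pi)^{-d\lambda/2}.
\end{gather*}
Here $(\alpha,\beta)=(1,(1+\lambda)^{-1-d/2})$ in the density-power case, and $(\alpha,\beta)=((1+\lambda)^{-1},0)$ in the H\"older-based case. Then
\[
\HH_n(\theta)=\sum_{j=1}^n\ell(Q(x_j,\theta),y_j).
\]
Every candidate will be compared with the same quantity
\[
\HH_n^*=\sum_{j=1}^n\ell(Q_*(x_j),y_j).
\]

We first localize. Let $V_t$ be the total variation of $J'$ on $[0,t]$, and set
\[
\tau=\inf\{t\le T:|X_t|+|\mu_t|+|\mu'_t|+|\sigma'_t|+V_t>R\},\qquad\Omega_R=\{\tau=\infty\}.
\]
Since $P[\Omega_R]\to1$ as $R\to\infty$, it suffices to prove the theorems on $\Omega_R$ for each fixed $R$. All stochastic orders and all statements ``with probability tending to one'' are understood on $\Omega_R$ from now on. Choose $\rho$ so that the compact convex set
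\[
\QQ=\{Q:\rho^{-1}I_d\le Q\le\rho I_d\}
\]
contains $Q_*(x)$ and all $Q(x,\theta)$ for $|x|\le R$. Constants $C$ may depend on $R$ and $\rho$, but not on $n$ or $\lambda$. We may assume $\lambda\le1$.

\subsection{Basic estimates}
The symbol $\p$ without a subscript denotes differentiation in $Q$.

\begin{lem}\label{l:ell}
If $z\sim N_d(0,Q^{-1})$, then $E[\p\ell(Q,z)]=0$. Moreover, for $Q\in\QQ$ and $y,y'\in\R^d$,
\begin{align}
|\p\ell(Q,y)|+|\p^2\ell(Q,y)|&\le C\big(1+|y|^4e^{-\lambda|y|^2/(2\rho)}\big),\label{e:tail}\\
|\p^2\ell(Q,y)-\p^2b(Q)|&\le C\lambda(1+|y|^4),\label{e:hess}\\
|\p\ell(Q,y)-\p\ell(Q,y')|&\le C(|y|+|y'|)\,|y-y'|.\label{e:lip}
\end{align}
\end{lem}

\begin{proof}
We have $\p b=\frac12Q^{-1}$, $\p U=\frac12(\alpha Q^{-1}-yy^\top)$ and
\begin{equation}\label{e:der}
\begin{aligned}
\p\ell&=c_\lambda\big\{e^{\lambda U}\p U-\beta\lambda e^{\lambda b}\p b\big\},\\
\p^2\ell&=c_\lambda\big\{e^{\lambda U}(\alpha\,\p^2b+\lambda\,\p U\otimes\p U)-\beta\lambda\,\p(e^{\lambda b}\p b)\big\}.
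\end{aligned}
\end{equation}
The $N_d(0,Q^{-1})$-density multiplied by $e^{-\lambda y^\top Qy/2}$ equals $(1+\lambda)^{-d/2}$ times the $N_d(0,Q^{-1}/(1+\lambda))$-density. Hence
\[
E[\p\ell(Q,z)]=\frac{c_\lambda}2\Big\{\frac{e^{\lambda\alpha b}}{(1+\lambda)^{d/2}}\Big(\alpha-\frac1{1+\lambda}\Big)-\beta\lambda e^{\lambda b}\Big\}Q^{-1},
\]
which vanishes for both choices of $(\alpha,\beta)$.

On $\QQ$, the terms of \eqref{e:der} containing $\beta$ are $O(\lambda)$ and do not involve $y$. Also,
\[
e^{\lambda U}\le Ce^{-\lambda|y|^2/(2\rho)},\qquad|\p U|\le C(1+|y|^2),\qquad|c_\lambda\alpha e^{\lambda U}-1|\le C\lambda(1+|y|^2),
\]
the last because $c_\lambda\alpha=1+O(\lambda)$ and $-C(1+|y|^2)\le U\le C$. This gives \eqref{e:tail} and \eqref{e:hess}. Finally,
$|\p_y\p\ell|\le C|y|(1+\lambda|y|^2)e^{-\lambda|y|^2/(2\rho)}\le C|y|$,
which gives \eqref{e:lip}.
\end{proof}

Let $\JJ=\JJ_n$ be the set of $j$ such that $Y$ jumps in $(t_{j-1},t_j]$. Its size is at most the total number of jumps.

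\begin{lem}\label{l:gauss}
There are $\mathcal F_{t_j}$-measurable $z_j$, with conditional law $N_d(0,S(x_j))$ given $\mathcal F_{t_{j-1}}$, such that
\[
\sum_{j\notin\JJ}|y_j-z_j|^2=O_p(1),\qquad\sum_{j\notin\JJ}\big(|y_j|^4+|z_j|^4\big)=O_p(n).
\]
\end{lem}

\begin{proof}
The function $a=S^{1/2}$ is locally Lipschitz. By L\'evy's characterization, $B=\int_0^\cdot(a^{-1}\sigma)(X_{s-})\,dw_s$ is a $d$-dimensional $(\mathcal F_t)$-Wiener process. Take $z_j=h^{-1/2}a(x_j)\Delta_jB$. On $\Omega_R$, for $j\notin\JJ$,
\[
\sqrt h\,(y_j-z_j)=\int_{t_{j-1}}^{t_j}\mu_s\,ds+\int_{t_{j-1}}^{t_j}1_{\{s\le\tau\}}\{a(X_{s-})-a(x_j)\}\,dB_s .
\]
Put $v_j=\Delta_j(V\wedge R)\ge0$, so that $\sum_jv_j^2\le R^2$. Splitting $X$ into its drift, martingale and jump parts, we get
\[
E\big[|X_s-x_j|^2;\,s<\tau\big]\le Ch+3E[v_j^2],\qquad t_{j-1}<s\le t_j .
\]
The It\^o isometry now yields
\[
E\Big[\sum_{j\notin\JJ}|y_j-z_j|^2;\,\Omega_R\Big]\le2TR^2+C\sum_{j=1}^n\big(h+E[v_j^2]\big)\le C .
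\]
The second assertion follows from $E[|z_j|^4;\Omega_R]\le C$ and $\sum_{j\notin\JJ}|y_j-z_j|^4\le(\sum_{j\notin\JJ}|y_j-z_j|^2)^2$.
\end{proof}

The linear term and the remainder of our Taylor expansion are governed by
\[
\psi_j=\p\ell(Q_*(x_j),y_j),\qquad\varepsilon_j=\sup_{Q\in\QQ}|\p^2\ell(Q,y_j)-\p^2b(Q)| .
\]
For a function $g$ with values in the symmetric matrices, put $L_n(g)=\sum_j\psi_j[g(x_j)]$.

\begin{lem}\label{l:score}~
\begin{itemize}
\item[(i)] $\sum_j\varepsilon_j=o_p(n)$.
\item[(ii)] $L_n(g)=O_p(\sqrt n)$ for every continuous $g$ on $\R^{d'}$.
\item[(iii)] $\sup_\theta|L_n(g(\cdot,\theta))|=o_p(n)$ for every continuous $g$ on $\R^{d'}\times\overline\Theta$.
\end{itemize}
\end{lem}

\begin{proof}
Along almost every path, the increments $\Delta_jY$, $j\in\JJ$, tend to the finitely many nonzero jumps of $Y$. For large $n$, the ratios $|y_j|^2/n$, $j\in\JJ$, are therefore bounded away from $0$ and $\infty$. By \eqref{e:tail} and Assumption \ref{a:basic}(ii),
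\begin{equation}\label{e:jump}
\sum_{j\in\JJ}(|\psi_j|+\varepsilon_j)=O_p(1).
\end{equation}
By \eqref{e:hess} and Lemma \ref{l:gauss}, $\sum_{j\notin\JJ}\varepsilon_j=O_p(n\lambda)$. This proves (i).

Let $\psi'_j=1_{\{|x_j|\le R\}}\p\ell(Q_*(x_j),z_j)$. By Lemma \ref{l:ell}, these are martingale differences with $E|\psi'_j|^2\le C$, so $\sum_j\psi'_j[g(x_j)]=O_p(\sqrt n)$. By \eqref{e:lip} and the Cauchy--Schwarz inequality,
\begin{align*}
\sum_{j}|\psi_j-\psi'_j|\le{}&C\Big(\sum_{j\notin\JJ}(|y_j|+|z_j|)^2\Big)^{1/2}\Big(\sum_{j\notin\JJ}|y_j-z_j|^2\Big)^{1/2}\\
&+\sum_{j\in\JJ}|\psi_j|+\Big(\#\JJ\sum_j|\psi'_j|^2\Big)^{1/2}.
\end{align*}
The right-hand side is $O_p(\sqrt n)$ by Lemma \ref{l:gauss} and \eqref{e:jump}. This proves (ii), and also shows that $\sum_j|\psi_j|=O_p(n)$.

For (iii), fix $\delta>0$. By uniform continuity there are finitely many points $\theta^i$ such that each $g(\cdot,\theta)$ is within $\delta$ of some $g(\cdot,\theta^i)$ on $\{|x|\le R\}$. Then
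\[
\sup_\theta|L_n(g(\cdot,\theta))|\le\max_i|L_n(g(\cdot,\theta^i))|+\delta\sum_j|\psi_j| .
\]
Divide by $n$, apply (ii), and let $\delta\downarrow0$.
\end{proof}

\subsection{Expansion in the precision matrix}

\begin{prop}\label{p:key}
Every candidate satisfies
\begin{equation}\label{e:ulln}
\sup_{\theta\in\overline\Theta}|\HH_n(\theta)-\HH^*_n-n\YY(\theta)|=o_p(n).
\end{equation}
Under Assumption \ref{a:reg}, there are $A_n=O_p(1)$ and a finite random variable $\chi_1>0$ such that, with probability tending to one,
\begin{equation}\label{e:quad}
-A_n-\chi_1n|\theta-\theta_0|^2\le\HH_n(\theta)-\HH^*_n\le A_n-\frac{\chi_0}2n|\theta-\theta_0|^2
\quad\text{for all }\theta\in\overline\Theta .
\end{equation}
\end{prop}

\begin{proof}
Set $D(x,\theta)=Q(x,\theta)-Q_*(x)$ and
\[
K(x,\theta)=b(Q(x,\theta))-b(Q_*(x))-\p b(Q_*(x))[D(x,\theta)].
\]
Since $\p b(Q_*)=S/2$, definition \eqref{e:Y} reads $\YY(\theta)=T^{-1}\int_0^TK(X_t,\theta)\,dt$. Apply Taylor's formula to $\ell(\cdot,y_j)-b$ on the segment from $Q_*(x_j)$ to $Q(x_j,\theta)$, and sum over $j$. The result is
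\begin{equation}\label{e:taylor}
|\HH_n(\theta)-\HH^*_n-n\YY(\theta)|\le|G_n(\theta)|+\sup_{|x|\le R}|D(x,\theta)|^2\sum_j\varepsilon_j,
\end{equation}
where
\[
G_n(\theta)=L_n(D(\cdot,\theta))+\frac nT\int_0^T\big\{K(X_{h\lfloor t/h\rfloor},\theta)-K(X_t,\theta)\big\}\,dt .
\]
At every continuity point of $X$ the integrand tends to zero uniformly in $\theta$. Bounded convergence and Lemma \ref{l:score}(iii) thus give $\sup_\theta|G_n|=o_p(n)$. Together with Lemma \ref{l:score}(i), this proves \eqref{e:ulln}.

Under Assumption \ref{a:reg}, the same reasoning applies to the components of $\p_\theta^2D$ and $\p_\theta^2K$, and gives $\sup_\theta|\p^2_\theta G_n|=o_p(n)$. The functions $D$, $K$ and $\p_\theta K$ vanish at $\theta_0$. Hence $G_n(\theta_0)=0$, and $a_n:=n^{-1/2}|\p_\theta G_n(\theta_0)|=O_p(1)$ by Lemma \ref{l:score}(ii). Also, $|D(x,\theta)|\le C|\theta-\theta_0|$ for $|x|\le R$.

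Write $u=\sqrt n(\theta-\theta_0)$. As $\Theta$ is convex, we can expand $G_n$ at $\theta_0$ in \eqref{e:taylor} to obtain, uniformly in $\theta$,
\[
|\HH_n(\theta)-\HH^*_n-n\YY(\theta)|\le a_n|u|+o_p(1)|u|^2\le\frac{a_n^2}{\chi_0}+\Big(\frac{\chi_0}4+o_p(1)\Big)|u|^2 .
\]
Finally, $-C|u|^2\le n\YY(\theta)\le-\chi_0|u|^2$, the lower bound coming from $|K|\le C|D|^2$. So \eqref{e:quad} holds with $A_n=a_n^2/\chi_0$ and $\chi_1=C+\chi_0$.
\end{proof}

Since $\HH_n(\theta_0)=\HH_n^*$, the upper bound in \eqref{e:quad} shows that, under Assumption \ref{a:reg},
\begin{equation}\label{e:max}
0\le\max_{\overline\Theta}\HH_n-\HH^*_n=O_p(1).
\end{equation}

\subsection{Proof of Theorem \ref{t:exp}}
At the stated inverse temperatures, the free energy equals $-\log\int_\Theta e^{\HH_n}\varpi\,d\theta$ plus a constant. The constant is $nh^{d\lambda/2}/\lambda-n$ in the first case and $n/\mathsf k_\lambda$ in the second.

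Exponentiate \eqref{e:quad}. Integrate the upper bound over $\R^p$ and the lower bound over the ball $|\theta-\theta_0|\le n^{-1/2}$. For large $n$ this ball lies in $\Theta$, and $\varpi\ge\varpi(\theta_0)/2$ on it. Thus, with probability tending to one,
\[
C^{-1}e^{-A_n-\chi_1}\le n^{p/2}\int_\Theta e^{\HH_n(\theta)-\HH^*_n}\varpi(\theta)\,d\theta\le Ce^{A_n}\chi_0^{-p/2}.
\]
Hence $-\log\int_\Theta e^{\HH_n}\varpi\,d\theta=-\HH_n^*+\frac p2\log n+O_p(1)$. By \eqref{e:max}, we may replace $\HH_n^*$ with $\max\HH_n$. \qed

\subsection{Proof of Theorem \ref{t:sel}}
The candidate $m^*$ is correct, so $\max\HH_{m^*,n}\ge\HH_n^*$. Therefore, for every $m$,
\begin{equation}\label{e:ic}
\mathrm{IC}^{(m)}_n-\mathrm{IC}^{(m^*)}_n\ge(p_m-p_{m^*})\log n-2\big(\max\HH_{m,n}-\HH^*_n\big).
\end{equation}

\subsubsection{Proof of (i)}
Here $p_m>p_{m^*}$. By \eqref{e:max}, the right-hand side of \eqref{e:ic} is at least $\log n-O_p(1)$, which is positive with probability tending to one.

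\subsubsection{Proof of (ii)}
Let $m\notin\mathfrak M$, and let $\hat\theta$ be the estimator used in $\mathrm{IC}_n^{(m)}$. By \eqref{e:ulln} and \eqref{e:ic},
\[
n^{-1}\big(\mathrm{IC}^{(m)}_n-\mathrm{IC}^{(m^*)}_n\big)\ge-2\YY_m(\hat\theta)+o_p(1)\ge2\delta_m+o_p(1).
\]
In case (i) of Assumption \ref{a:mis} we take $\delta_m=-\sup\YY_m$. In case (ii) we take $\delta_m=-\YY_m(\bar\theta_m)$ and use the continuity of $\YY_m$. In both cases $\delta_m>0$ a.s., so the left-hand side is positive with probability tending to one. There are only finitely many $m$, and the proof is complete. \qed

\begin{thebibliography}{99}
\bibitem{BHHJ} A. Basu, I. R. Harris, N. L. Hjort and M. C. Jones. Robust and efficient estimation by minimising a density power divergence. \emph{Biometrika} 85 (1998), 549--559.
\bibitem{EM18} S. Eguchi and H. Masuda. Schwarz type model comparison for LAQ models. \emph{Bernoulli} 24 (2018), 2278--2327.
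\bibitem{EM25} S. Eguchi and H. Masuda. Robustified Gaussian quasi-likelihood inference for volatility. arXiv:2510.02666.
\bibitem{EM26} S. Eguchi and H. Masuda. Robustified Gaussian quasi-BIC for volatility. arXiv:2603.29463.
\bibitem{GJ} V. Genon-Catalot and J. Jacod. On the estimation of the diffusion coefficient for multi-dimensional diffusion processes. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 29 (1993), 119--151.
\bibitem{JP} J. Jacod and P. Protter. \emph{Discretization of Processes}. Springer, 2012.
\bibitem{JKM} A. Jasra, K. Kamatani and H. Masuda. Bayesian inference for stable L\'evy-driven stochastic differential equations with high-frequency data. \emph{Scand. J. Stat.} 46 (2019), 545--574.
\bibitem{JHHB} M. C. Jones, N. L. Hjort, I. R. Harris and A. Basu. A comparison of related density-based minimum divergence estimators. \emph{Biometrika} 88 (2001), 865--873.
\bibitem{Sch} G. Schwarz. Estimating the dimension of a model. \emph{Ann. Statist.} 6 (1978), 461--464.
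\bibitem{SW} C.-Y. Sin and H. White. Information criteria for selecting possibly misspecified parametric models. \emph{J. Econometrics} 71 (1996), 207--225.
\bibitem{Spo} V. Spokoiny. Parametric estimation. Finite sample theory. \emph{Ann. Statist.} 40 (2012), 2877--2909.
\bibitem{UY} M. Uchida and N. Yoshida. Quasi likelihood analysis of volatility and nondegeneracy of statistical random field. \emph{Stochastic Process. Appl.} 123 (2013), 2851--2876.
\bibitem{Wat} S. Watanabe. \emph{Algebraic Geometry and Statistical Learning Theory}. Cambridge University Press, 2009.
\end{thebibliography}

\appendix
\section{Auxiliary results on the hypotheses}\label{s:app}

\subsection{Comparison with the original assumptions}
Assumption A.1 of \cite{EM26} makes $S(x,\theta)$ positive definite and of class $\mathcal C^{2,4}$, with derivatives bounded locally in $x$ and uniformly in $\theta$. This gives all the smoothness we require of $S$ and of the correct candidates. Assumptions A.2 and A.3 there contain the path properties listed in our introduction.

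For some $\kappa>1/2$, Assumptions A.2 and A.5 of \cite{EM26} also require $\lambda_n\to0$, $\sqrt nh^\kappa/\lambda_n\to0$ and
\[
P[\,j\in\JJ\mid\mathcal F_{t_{j-1}}]\le C(1+|x_j|^{c_1})h^\kappa .
\]
If $\kappa\le1$, then $\sqrt n\lambda_n\to\infty$. If $\kappa>1$, then $P[J\not\equiv0,\ \sup_t|X_t|\le R]\le C_Rnh^\kappa\to0$ for every $R$, so $J\equiv0$ a.s. In both cases Assumption \ref{a:basic}(ii) holds.

Two conditions remain. The inequality $\chi_0>0$ is the last hypothesis of \cite[Theorem A.6]{EM26}, which is invoked in Section 5.1 of that paper. The printed identifiability assumption, however, says only that $S(X_\cdot,\theta)=S(X_\cdot,\theta_0)$ a.s.\ forces $\theta=\theta_0$. Regularity of the misspecified candidates is used in \cite[Lemma 5.1]{EM26}. We now show that neither condition can be omitted.

\subsection{Counterexamples}
Take $T=d=d'=1$, $X_t=t$, $Y=w$, $\lambda_n=n^{-2}$ and uniform priors. Then $S\equiv1$, the $y_j$ are independent standard normal variables, and the conditions of \cite{EM26} on the processes and on $\lambda_n$ hold with $\kappa=3$.

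By \eqref{e:der}, $|\p\ell(Q,y)-\frac12(Q^{-1}-y^2)|\le C\lambda(1+y^4)$ on $\QQ$. Hence, uniformly in $\theta$,
\[
\HH_n(\theta)-\HH_n^*=\Lambda_n\big(Q(\cdot,\theta)-1\big)+o_p(1),\qquad
\Lambda_n(g):=\frac12\sum_j\big\{\log(1+g(x_j))-g(x_j)y_j^2\big\}.
\]
We use two elementary facts. With $s_n=n^{-1}\sum_jy_j^2$,
\begin{align}
\sup_{g\text{ constant}}\Lambda_n(g)&=\frac n2(s_n-1-\log s_n)=O_p(1),\label{e:const}\\
\Lambda_n(g)&\ge\frac12\sum_j\big\{g(x_j)(1-y_j^2)-g(x_j)^2\big\}\qquad\text{if }|g|\le\tfrac12.\label{e:low}
\end{align}

\begin{ex}[Theorem \ref{t:exp} fails under identifiability alone]
Let $Q(x,\theta)=1+\theta^3$ on $\Theta=(-\frac12,\frac12)$. This smooth, identifiable model is singular in the sense of \cite{Wat}. By \eqref{e:const} and \eqref{e:low}, $\HH_n(\theta)\ge\max\HH_n-O_p(1)$ uniformly on $|\theta|\le n^{-1/6}$. Therefore
\[
-\log\int_\Theta e^{\HH_n}\varpi\,d\theta\le-\max\HH_n+\tfrac16\log n+O_p(1),
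\]
which rules out the term $\frac12\log n$.
\end{ex}

\begin{ex}[Theorem \ref{t:sel}(i) fails under identifiability alone]
Let $p=600$, $\Theta=(-1,1)^p$, $\eta(\theta)=\exp(-|\theta|^{-2})$ with $\eta(0)=0$, and $e_i(x)=\sqrt2\cos(2\pi ix)$. For each integer $l\ge l_0$, put $k=pl$ and $n_l=2^{20l}$. Cut $[2^{-l},2^{1-l}]^p$ into $2^k$ cubes of side $4^{-l}$, and label them by $s\in\{\pm1\}^k$. Let $f_{l,s}$ be a translated and rescaled copy of one smooth bump function, supported inside cube $s$ and equal to $1$ at its center. Define
\[
Q(x,\theta)=1+\eta(\theta)+\sum_{l\ge l_0}\sum_sf_{l,s}(\theta)g_{l,s}(x),\qquad g_{l,s}=\frac1{6\sqrt{n_l}}\sum_{i=1}^ks_ie_i .
\]
The $l$-th term has $\mathcal C^{2,4}$-norm $O(l^3\,2^{-10l}\,4^{4l})=O(l^34^{-l})$. So for large $l_0$, the function $1/Q$ satisfies Assumption A.1 of \cite{EM26}. The true value $\theta_0=0$ is identifiable, because $\int_0^1Q(x,\theta)\,dx=1+\eta(\theta)$.

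Let $m$ be this model, and let $m^*$ be the nested model in which the last coordinate of $\theta$ is zero. In $m^*$ the function $Q$ does not depend on $x$, so $\max\HH_{m^*,n}-\HH_n^*=O_p(1)$ by \eqref{e:const}.

Now take $n=n_l$, and put
\[
\xi_i=n^{-1/2}\sum_je_i(x_j)(1-y_j^2),\qquad W=k^{-1}\sum_{i=1}^k|\xi_i| .
\]
The functions $e_1,\dots,e_k$ are orthonormal for the uniform measure on the grid, and $\eta=o(1/n)$ on the cubes of level $l$. Evaluate $\HH_{m,n}$ at the center of the cube labeled $s=(\operatorname{sgn}\xi_i)_i$. Then \eqref{e:low} gives
\[
\max\HH_{m,n}-\HH_n^*\ge\frac{kW}{12}-\frac k{72}+o_p(1).
\]
We have $E\xi_i^2=2$ and $E\xi_i^4=12+O(1/n)\le16$ for large $l$. H\"older's inequality gives $EW\ge2^{-1/2}$, while $EW^2\le2$. By the Paley--Zygmund inequality, $P[W\ge1/3]\ge1/16$. On this event $kW/12-k/72\ge k/72>8l$, whereas $\frac12\log n<7l$. Hence
\[
\limsup_{n\to\infty}P\big[\mathrm{IC}_n^{(m)}<\mathrm{IC}_n^{(m^*)}\big]\ge\frac1{16}.
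\]
\end{ex}

\begin{ex}[Theorem \ref{t:sel}(ii) fails for irregular candidates]
Let $p_m=1$, and let $S_m(x,\theta)$ equal $1$ for rational $x$ and $2$ otherwise. Then $\YY_m$ is a negative constant, but $\HH_{m,n}\equiv\HH_n^*$. If $m^*$ satisfies Assumption \ref{a:reg} and $p_{m^*}\ge2$, then \eqref{e:max} shows that $m$ is preferred to $m^*$ with probability tending to one.
\end{ex}

\end{document}
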